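\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Learning While Serving from a Bounded Queue: Exact Asymptotics of the Training--Download--Backlog Tradeoff for VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client that answers inference requests while a shared model is being trained can improve its answers by training more, downloading more often, or letting requests wait. We determine what each option is worth in an information-theoretic model. The target is a binary classifier from a class of VC dimension $d$. Requests and training examples arrive in stationary Poisson streams, and a computationally unbounded server sees all training examples. Client $n$ supplies $q_n$ examples per request, with label noise at most $\nu_n$, bounded away from $1/2$. It makes about $\kappa_n\ln T$ downloads by time $T$ on a data-independent schedule, and it may keep $B_n$ requests waiting. Fix $d$, the rates, the $\kappa_n$ and the number of clients, and let $B_n\to\infty$ with $\ln B_n=o(\ln T)$. For the worst class, the minimax expected number of wrong answers is
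\[
(1+o(1))\,d\ln T\,\max_n\frac{\kappa_n(e^{1/\kappa_n}-1)}{q_n\min\{\ln B_n,\ (1-2\nu_n)\ln\frac{1-\nu_n}{\nu_n}\}}.
\]
The optimal policy chooses which requests wait. Without noise, buffers of size $T^\gamma$, for any fixed $0<\gamma<1$, allow $O(1)$ wrong answers in total, while first-in-first-out service gives $\Omega(\ln T)$ on the worst class. For one client without noise, we also identify exactly the VC classes on which the factor $1/\ln B$ cannot be improved.
\end{abstract}

\section{Introduction}

An online service cannot pause while its model is upgraded, so some requests are answered by a model that is only partly trained. Han, Wang, Jiao and Huang \cite{han} posed the resulting control problem for federated learning. In their system, each client has three ways to improve the answers it gives.
\begin{itemize}
\item \textbf{Training.} It can spend computation left over from inference on the shared model.
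\item \textbf{Downloading.} It can spend communication to reduce its age of model (AoM), the time by which its copy lags behind the server.
\item \textbf{Waiting.} It can keep requests in a queue until the model is better, provided that the queue stays stable.
\end{itemize}
Their algorithm serves requests first-in-first-out (FIFO) and optimizes a surrogate for accuracy built from a convergence bound. They show that it meets the resource constraints asymptotically. This leaves open how many wrong answers are actually unavoidable.

\textbf{Key question}: \emph{For given budgets of training, downloads and backlog, how few requests can be answered wrongly during training, and which policy achieves this?}

We answer it, including the leading constant, for binary classification with a common target in a VC class. We assume stationary Poisson arrivals, bounded label noise and data-independent download times. The server sees the training examples and has unlimited computing power. Three difficulties arise.
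\begin{itemize}
\item \textbf{Challenge 1: The gain from waiting is amortized.} If one of many equally rare inputs has an unexpected label, a client cannot hold all the suspects and will err. We must show that such events occur at few time scales, whatever the unknown distribution is.
\item \textbf{Challenge 2: The buffer must be reused.} The buffer may be much smaller than the total number of doubtful requests. Held requests must then be answered to make room, and errors on them count.
\item \textbf{Challenge 3: Noise creates spurious hypotheses.} Hypotheses that fit flipped labels add a term of order $\ln T$ to a direct potential argument. This changes the leading constant.
\end{itemize}

For the first challenge, we use a weighted count of label patterns whose logarithm grows by about $d\ln T$ and which every confident error reduces. For the second, we train a separate learner on the region where the model is undecided. For the third, we use the potential only at the few time scales where the class near the target shrinks abruptly, and show that confident errors are rare at all other scales.

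Our contributions, all within this model, are the following.
\begin{itemize}
\item \textbf{An exact tradeoff.} Theorem~\ref{thm:main} gives the minimax number of wrong answers for heterogeneous clients and the worst class of a given VC dimension. It holds for fixed rates, dimension and number of clients, for noise bounded away from $1/2$, and for buffers of size $T^{o(1)}$ that grow arbitrarily slowly.
\item \textbf{A separation from FIFO.} Without noise, selective waiting with buffers of size $T^\gamma$, $0<\gamma<1$, gives $O(1)$ wrong answers. On the worst class, FIFO with the same buffers gives $\Omega(\ln T)$, and a selective buffer of constant size already beats it (Corollary~\ref{cor:sep}).
\item \textbf{A dichotomy for individual classes.} Consider one client without noise, with buffer $B$ in the same regime. Every VC class has minimax error either $\Theta(\ln T/\ln B)$ or $O(1+\ln T\,\ln^2B/B)$, and a combinatorial condition decides which (Theorem~\ref{thm:dich}).
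\end{itemize}

\section{Related Work}

Joint training and inference has been studied through Lyapunov optimization \cite{han}, competitive analysis \cite{cai}, reinforcement learning \cite{li} and multitask scheduling \cite{xie}. \emph{These works design resource controllers for a given training procedure or accuracy model. They do not determine the least error attainable over all learning and serving policies.}

For immediate answers and noiseless i.i.d.\ data, the one-inclusion algorithm makes $O(d\ln T)$ mistakes \cite{hlw}. Abstaining when a weighted vote is close is a classical idea \cite{fms}, and tradeoffs between mistakes and abstentions are known for finite and Littlestone classes \cite{szb,zc}. Wu and Szpankowski \cite{ws}, improving \cite{whgs}, recently showed that VC classes have sequential covers of log-size $O(d\ln T)$ under an unknown i.i.d.\ distribution. Running the voting rule of \cite{szb} on such a cover gives $O(d\ln T/\ln K)$ mistakes with $O(Kd\ln T)$ abstentions. This is the closest consequence of earlier work that we know, and it suggests the correct order for noiseless data and large buffers. \emph{It does not give the leading constant, the joint effect of noise and downloads, buffers smaller than $\ln T$, or a converse against policies that reuse their buffer.}

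Several of our tools have earlier sources. Potentials that count shattered sets of a version space appear in \cite{ghms,begny}. Ours counts patterns on a thinned sample and uses multiplicative weights \cite{lw}. The symmetrization in Lemma~\ref{lem:regular} is of the offset type \cite{lrs}. Classes of paths in a tree give abstention lower bounds in \cite{eg}. Our star rank adapts the star number \cite{hy} and star trees \cite{hkmv}, and is related to the Star-Littlestone dimension \cite{whgs}. The learner based on it follows Littlestone's optimal algorithm \cite{littlestone}.

\section{Joint Training and Serving Problem}

We describe the system in Sec.~\ref{sec:model}, the decisions and budgets in Sec.~\ref{sec:decisions}, and the objective and main result in Sec.~\ref{sec:problem}.

\subsection{System Model}\label{sec:model}

There are $N$ clients and one server. Client $n$ receives requests at rate $\lambda_n>0$ and supplies fresh training examples at rate $r_n>0$. The ratio $q_n=r_n/\lambda_n$ represents its division of effort between training and inference. We choose the time unit so that $\sum_nr_n=1$.

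\begin{assumption}\label{asm}
The class $\cH$ is a countable set of measurable $\{0,1\}$-valued functions with VC dimension at most $d$, where $d\ge1$. It contains the target $h^*$.
\begin{itemize}
\item The $2N$ streams of requests and examples are independent Poisson processes.
\item The inputs in both streams of client $n$ are i.i.d.\ with law $P_n$.
\item A training input $x$ of client $n$ carries the label $h^*(x)$, flipped independently with probability $\nu_n(x)\le\nu_n\le\bar\nu<1/2$. Requests are never labeled.
\end{itemize}
\end{assumption}

An \emph{instance} consists of $h^*$, the laws $P_n$ and the functions $\nu_n(\cdot)$, all unknown to the policy. We write $P=\sum_nr_nP_n$.

\subsection{Clients' Decisions and Budgets}\label{sec:decisions}

\textbf{Downloads.} Client $n$ chooses its download times at the start, possibly at random. For every $t\ge1$, at most $1+\kappa_n\ln t$ of them lie in $[0,t]$, where $\kappa_n>0$. The value $\kappa_n=\infty$ means continuous access to the server. A download may contain any function of all arrivals in the system up to that moment. If $s(t)$ is the last download time up to $t$, or $0$ if there is none, the AoM is $t-s(t)$.

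\textbf{Request Processing.} A client may answer any request it has received, at any time, and answering is instantaneous. Its actions depend only on its downloads, its own requests and shared randomness. At most $B_n$ requests may be waiting at any time.

\subsection{Problem Formulation and Main Result}\label{sec:problem}

A request $x$ is an \emph{error} if its answer differs from $h^*(x)$ or if it is never answered. Let $M_T$ be the expected number of errors among all requests that arrive in $[0,T]$. The system keeps running after $T$. We study
\[
M_T^*(\cH)=\inf_{\text{policies}}\ \sup_{\text{instances}}M_T .
\]
Let $\kl$ denote the binary relative entropy, and define
\[
D(\nu)=\kl(\nu,1-\nu)=(1-2\nu)\ln\frac{1-\nu}{\nu},\qquad
\psi(\kappa)=\kappa(e^{1/\kappa}-1),\qquad
I_n=\min\{\ln B_n,D(\nu_n)\},
\]
with $D(0)=\infty$ and $\psi(\infty)=1$.

\begin{theorem}\label{thm:main}
Fix $N,d,\bar\nu$ and all $\lambda_n,r_n,\kappa_n$. Let $B_n$ and $\nu_n\le\bar\nu$ depend on $T$, with $B_n\to\infty$ and $\ln B_n=o(\ln T)$ for every $n$. Under Assumption~\ref{asm}, as $T\to\infty$,
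\begin{equation}\label{eq:main}
\sup_{\cH}M_T^*(\cH)=(1+o(1))\,d\ln T\,\max_n\frac{\psi(\kappa_n)}{q_nI_n}.
\end{equation}
A single class $\cH_d$ of VC dimension $d$ attains the right-hand side.
\end{theorem}

Sec.~\ref{sec:upper} proves the upper bound and Sec.~\ref{sec:lower} proves the lower bound. Constants in $O(\cdot)$ may depend on the quantities fixed in the theorem, but never on the instance. We assume $T\ge e$.

\section{Algorithm Design and Analysis}\label{sec:upper}

We define a confidence measure and the algorithm, bound the errors caused by queueing and stale models, and then analyze the server. Since $\psi(\kappa)\to1$ as $\kappa\to\infty$, it suffices to treat finite $\kappa_n$.

\subsection{Weighted Pattern Counts}

Fix $\theta\in(0,1/4]$. For a bounded $w:\cH\to[0,\infty)$ and a list of inputs $U=(u_1,\dots,u_m)$, define
\[
\Pi(w;U)=\sum_{\sigma\in\{0,1\}^m}\sup\{w(h):h(u_i)=\sigma_i\ \text{for all }i\},\qquad
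Z(w;U)=\E\,\Pi(w;U_\theta).
\]
Here $\sup\emptyset=0$, and the expectation is over the sublist $U_\theta$ that keeps each entry independently with probability $\theta$. We identify a subclass $V$ with its indicator, so $\Pi(V;U)$ counts the patterns of $V$ on $U$. Both functionals are monotone, positively homogeneous and subadditive in $w$, and both are at least $\sup w$.

For $w\not\equiv0$, let $w^{x,y}(h)=w(h)\one\{h(x)=y\}$. Define the \emph{support} of label $y$ at $x$, and the overlap of the two supports, by
\[
a_y(x)=\frac{Z(w^{x,y};U)}{Z(w;U)}\in[0,1],\qquad \delta(x)=a_0(x)+a_1(x)-1\in[0,1].
\]
Appending $x$ to the list gives
\begin{equation}\label{eq:append}
Z(w;U+x)=(1+\theta\delta(x))\,Z(w;U).
\end{equation}
A \emph{Poisson$(s)$ sample} is a list of i.i.d.\ points from $P$ whose length is Poisson with mean $s$. Let $\cN_V(s)$ be the expected number of patterns of $V$ on such a sample.

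\begin{lemma}\label{lem:count}
Fix $w\not\equiv0$ and a nonempty $V\subseteq\cH$.
\begin{itemize}
\item[(a)] $\sum_i[Z(w;U)-Z(w;U-u_i)]\le dZ(w;U)$, and the same holds for $\Pi$.
\item[(b)] If the $m$ entries of $U$ and the point $X$ are i.i.d., then $\E\,\delta(X)\le\frac{(1+\theta)d}{\theta(m+1)}$.
\item[(c)] $\cN_V(s')\le(s'/s)^d\cN_V(s)$ for $s'\ge s>0$.
\item[(d)] If $U$ is a Poisson$(\theta t)$ sample, then $\E[1/Z(V;U)]\le c_{d,\theta}/\cN_V(t)$, where $c_{d,\theta}$ depends only on $d$ and $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The difference $\Pi(V;U)-\Pi(V;U-u_i)$ counts the pairs of patterns that differ only in coordinate $i$. A set of $p$ binary vectors with VC dimension at most $d$ contains at most $dp$ pairs at Hamming distance one \cite{hlw}. This proves the claim for indicators. It extends to weights because $\Pi(w;U)=\int_0^\infty\Pi(\{w>s\};U)\,ds$, and to $Z$ by averaging over $U_\theta$.

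(b) By (a) and exchangeability, $1-Z(w;U)/Z(w;U+X)$ has mean at most $d/(m+1)$. By \eqref{eq:append}, it is at least $\theta\delta(X)/(1+\theta)$.

(c) Let $p_m$ be the expected number of patterns on $m$ points. Part (a) gives $m(p_m-p_{m-1})\le dp_m$. Averaging over a Poisson $m$ gives $s\cN_V'(s)\le d\cN_V(s)$, which we integrate.

(d) Let $U'$ be an independent copy of $U$, and condition on their lengths $m$ and $m'$. Delete the entries of $U+U'$ from the end. When $i$ entries remain, the next deleted entry is uniform among them, given their multiset and the entries already deleted. The relative decrease $z$ of $Z$ is at most $1/2$ by \eqref{eq:append}, and has conditional mean at most $d/i$ by (a). Since $1/(1-z)\le1+2z$,
\[
\E\frac{Z(V;U')}{Z(V;U)}\le\E\frac{Z(V;U+U')}{Z(V;U)}\le\prod_{i=m+1}^{m+m'}\Big(1+\frac{2d}{i}\Big)\le\Big(1+\frac{m'}{m+1}\Big)^{2d}.
\]
For i.i.d.\ Poisson $m,m'$, the mean of the last expression is bounded in terms of $d$ alone. Finally, use independence and $\E Z(V;U')=\cN_V(\theta^2t)\ge\theta^{2d}\cN_V(t)$.
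\end{proof}

\subsection{The Selective Waiting Algorithm}

Client $n$ has a design noise level $\eta_n\in(0,1/2)$ with $\eta_n\ge\nu_n$, a confidence level $K_n>2$, and positive integers $J_n,Q_n$ with $J_nQ_n\le B_n$. Put $\beta_n=\eta_n/(1-\eta_n)$ and $\rho_n=e^{1/\kappa_n}$.

\textbf{Server.} Start with $w\equiv1$ and an empty list $U$. Assign each training example $(x,y)$, from client $n$ say, independently to one of three roles.
\begin{itemize}
\item \emph{Reference}, with probability $\theta$: append $x$ to $U$.
\item \emph{Reserve}, with probability $\theta$: store the example for client $n$.
\item \emph{Core}, with probability $1-2\theta$: multiply $w(h)$ by $\beta_n$ for every $h$ with $h(x)\ne y$.
\end{itemize}
The \emph{partial classifier} of client $n$ answers $1-y$ at $x$ if $a_y(x)\le1/K_n$. At most one label $y$ qualifies. If neither does, $x$ is \emph{undecided}. At time $t$, let $\cA_{n,t}$ be the undecided region and $\cE_{n,t}$ the region where the answer is wrong. The \emph{fallback} for a region is an empirical risk minimizer over $\cH$ on the client's reserve examples in that region.

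\textbf{Client.} We drop the index $n$ from the parameters.
\begin{enumerate}
\item Draw $u$ uniformly from $[0,1)$. Download at the times $t_j=\rho^{j+u}$, $j\ge0$, and answer arbitrarily before $t_0$. Call $[t_j,t_{j+1})$ window $j$.
\item At time $t_j$, obtain the current partial classifier and the fallback for $\cA_{n,t_j}$.
\item During window $j$, answer decided requests at once with this partial classifier. Hold the first $Q$ undecided requests. Answer any further ones at once with the fallback.
\item At time $t_{j+J}$, also obtain a new fallback for the old region $\cA_{n,t_j}$, trained on the reserve examples available by then. Use it to answer the requests held in window $j$.
\end{enumerate}
This policy respects the download budget, and at most $JQ\le B$ requests ever wait.

\subsection{Errors from Queueing and Stale Models}

Define
\[
\bar\cE_n=\int_0^Tr_n\,\E P_n(\cE_{n,t})\,dt,\qquad \bar\cA_n=\int_0^Tr_n\,\E P_n(\cA_{n,t})\,dt .
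\]

\begin{proposition}\label{prop:queue}
Run the client procedure with any process of partial classifiers that is independent of the requests, the reserve examples and $u$. The expected number of errors at client $n$ is at most
\begin{equation}\label{eq:queue}
\frac{\psi(\kappa)}{q}\,\bar\cE_n+O\Big(1+\bar\cA_n\frac{\ln(2Q)}{\theta Q}+\ln T\,\frac{\ln(2\rho^JQ)}{\theta\rho^J}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Requests before $t_0$ contribute $O(1)$. For any $f\ge0$, a change of variables gives
\begin{equation}\label{eq:offset}
\E_u\sum_{j:\,t_j\le T}(t_{j+1}-t_j)f(t_j)=\frac{\rho-1}{\ln\rho}\int_1^Tf(t)\,dt=\psi(\kappa)\int_1^Tf(t)\,dt .
\end{equation}
Hence the decided requests contribute at most $\psi(\kappa)\bar\cE_n/q$.

For the others we use the bound of Massart and N\'ed\'elec \cite{mn}. If $h^*\in\cH$ and the noise is at most $\bar\nu$, an empirical risk minimizer on $m\ge1$ i.i.d.\ examples disagrees with $h^*$ on a fresh input with probability $O(\phi(m))$. Here $\phi(m)=\ln(e+m)/m$, and the constant depends only on $d$ and $\bar\nu$. The function $\phi$ decreases and $m\phi(m)$ increases. A Poisson number of examples with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}\le8\phi(\mu)$, so the bound is then $O(\phi(\mu))$.

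Condition on $u$ and on the partial classifiers. The number $Y$ of undecided requests in window $j$ is Poisson with mean $y_j=\lambda(\rho-1)t_jP_n(\cA_{n,t_j})$. Put $c=\theta q/(\rho-1)$. The two fallbacks for this window use Poisson numbers of examples with means $cy_j$ and $c\rho^Jy_j$. These examples are independent of the requests and have the same conditional input law. Moreover,
\[
\E\min\{Y,Q\}\le\min\{y_j,Q\},\qquad \E(Y-Q)_+\le y_j\min\{1,y_j/Q\},
\]
where the second bound uses $(Y-Q)_+\le Y(Y-1)/Q$. By the two monotonicity properties of $\phi$, the held requests contribute $O(Q\phi(c\rho^JQ))$ errors, and the remaining undecided requests contribute $O(y_j\phi(cQ))$. There are $O(\ln T)$ windows, and \eqref{eq:offset} gives $\E\sum_jy_j\le\psi(\kappa)\bar\cA_n/q$.
\end{proof}

\subsection{Evolution of the Potential}

Supports do not change when $w$ is rescaled, so in the analysis we normalize $w_t(h^*)=1$. The potential
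\[
\Phi_t=\ln Z(w_t;U_t)
\]
is then nonnegative, and $\Phi_0=0$. Let $a^*_t(x)$ be the support of the correct label at time $t$. Define
\[
\ell_n(a)=\kl\big(\eta_n,\ \eta_n+(1-2\eta_n)(1-a)\big),\qquad
\cL_n(s,t)=\int_s^tr_n\,\E\!\int\ell_n(a^*_\tau(x))\,dP_n(x)\,d\tau .
\]
The function $\ell_n$ decreases from $\ell_n(0)=D(\eta_n)$ to $\ell_n(1)=0$.

\begin{proposition}\label{prop:drift}
Let $\chi=\max_n\nu_n/\eta_n\le1$. For $0\le s<t$,
\begin{align}
(1-2\theta)\sum_n\cL_n(s,t)&\le\E\Phi_s-\E\Phi_t+(1+\theta)\Big(1+\frac{\chi}{\theta^2}\Big)d\int_s^t\min\{1,1/\tau\}\,d\tau,\label{eq:drift}\\
\ell_n(1/K_n)\int_s^tr_n\E P_n(\cE_{n,\tau})\,d\tau&\le\cL_n(s,t),\label{eq:wrong}\\
\bar\cA_n&=O\Big(\frac{K_n(1+K_n\eta_n)}{(1-2\eta_n)^2\theta^2}\ln T\Big).\label{eq:undecided}
\end{align}
\end{proposition}

\begin{proof}
Consider a core example of client $n$ at $x$. Write $y^*=h^*(x)$, $a=a^*(x)$, $\delta=\delta(x)$, $\eta=\eta_n$ and $\beta=\beta_n$. If its label is correct, the normalized weights become $\beta w+(1-\beta)w^{x,y^*}$. If it is flipped, they become $w+(1/\beta-1)w^{x,1-y^*}$. By subadditivity, the change of $\Phi$ in the two cases is at most
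\[
\ln\frac{\eta+(1-2\eta)a}{1-\eta}
\qquad\text{and}\qquad
\ln\frac{\eta+(1-2\eta)(1-a+\delta)}{\eta}\le\ln\frac{\eta+(1-2\eta)(1-a)}{\eta}+\frac{\delta}{\eta}.
\]
The first logarithm is nonpositive and the last is nonnegative. Their weighted average therefore only increases if the flip probability is raised to $\eta$, and it then equals $-\ell_n(a)$. So the expected change is at most $-\ell_n(a)+\chi\delta$.

Reference points arrive at rate $\theta$, and by \eqref{eq:append} each raises $\Phi$ by at most $\theta\delta$. The list $U_\tau$ is a Poisson$(\theta\tau)$ sample independent of $w_\tau$. Its length $m$ satisfies $\E[1/(m+1)]\le\min\{1,1/(\theta\tau)\}$. For $X\sim P$, Lemma~\ref{lem:count}(b) thus gives
\begin{equation}\label{eq:overlap}
\E\,\delta_\tau(X)\le(1+\theta)\,d\,\theta^{-2}\min\{1,1/\tau\}.
\end{equation}
Integrating the expected rate of change of $\Phi$ proves \eqref{eq:drift}.

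On $\cE_{n,\tau}$ we have $a\le1/K_n$, which proves \eqref{eq:wrong}.

On $\cA_{n,\tau}$ we have $1-a+\delta>1/K_n$. So either $\delta>1/(2K_n)$ or $1-a>1/(2K_n)$. In the second case, the inequality $\kl(p,p')\ge(p'-p)^2/(2p')$ for $p\le p'$ gives $\ell_n(a)\ge(1-2\eta)^2/(8K_n^2\eta+4K_n)$. Hence
\[
\one\{x\in\cA_{n,\tau}\}\le2K_n\delta+\frac{8K_n^2\eta+4K_n}{(1-2\eta)^2}\,\ell_n(a).
\]
Integrating this and using \eqref{eq:drift} and \eqref{eq:overlap} proves \eqref{eq:undecided}.
\end{proof}

By passing to subsequences, it suffices to prove the upper bound in Theorem~\ref{thm:main} when every $\nu_n$ has a limit $\nu_n^\infty$. We distinguish two cases.

\subsection{Upper Bound for Vanishing Noise}\label{sec:vanishing}

Suppose that all $\nu_n^\infty=0$. Put $W_n=\min\{B_n,1/\nu_n\}$ and $l_n=\ln W_n$. Then $l_n\to\infty$ and $l_n=(1+o(1))I_n$. Choose
\[
\theta=\frac1{\min_nl_n},\qquad K_n=\frac1{\eta_n}=\frac{W_n}{l_n^7},\qquad J_n=\lceil4\kappa_n\ln l_n\rceil,\qquad Q_n=\Big\lfloor\frac{W_n}{J_n}\Big\rfloor .
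\]
Then $\chi\le\theta^7$ and $\ell_n(1/K_n)\ge(1-\eta_n)\ln(K_n/2)-\ln2=(1-o(1))l_n$. Proposition~\ref{prop:drift} gives
\[
\sum_nl_n\bar\cE_n\le(1+o(1))\,d\ln T,\qquad \bar\cA_n=O(W_nl_n^{-5}\ln T).
\]
The remainder in \eqref{eq:queue} is $O(1+J_nl_n^{-3}\ln T+l_n^{-2}\ln T)$. Summing over the clients,
\begin{equation}\label{eq:low}
M_T\le(1+o(1))\,d\ln T\,\max_n\frac{\psi(\kappa_n)}{q_nI_n}+O(1).
\end{equation}
So far we have not used $\ln B_n=o(\ln T)$. Under that condition the first term diverges, and the $O(1)$ is absorbed.

\subsection{Upper Bound for Persistent Noise}

Suppose now that some $\nu_n^\infty>0$. The term $\chi/\theta^2$ in \eqref{eq:drift} is no longer small, so we will apply \eqref{eq:drift} only on a small fraction of the time scales.

Fix a small $\varepsilon>0$. Set $\theta=\varepsilon$ and $\eta_n=\nu_n^\infty+\varepsilon$, and take $T$ so large that $\nu_n\le\eta_n-\varepsilon/2$. All clients use the same constant $K$, so they share one error region $\cE_t$. In this subsection constants may also depend on $\varepsilon$ and the $\eta_n$. Any further dependence is shown by a subscript.

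\textbf{Regular Scales.} Let $\Delta(h)=P(h\ne h^*)$. For $t>0$ and real $v$, define
\[
V_t=\{h\in\cH:\Delta(h)\le1/t\},\qquad G(t)=\ln\cN_{V_t}(t),\qquad F(v)=dv-G(e^v).
\]
These quantities are deterministic and are used only in the analysis. Since $V_t$ shrinks with $t$, Lemma~\ref{lem:count}(c) shows that $F$ is nondecreasing. Since $0\le G(t)\le t$, we have $F(v)\le dv$ for all $v$, and $F(v)\ge dv-1$ for $v\le0$.

For $R\ge3d$, call an integer $j$ \emph{$R$-regular} if $F(j+y)-F(j-y)\le Ry$ for all integers $y\ge1$. Put $L=\lceil\ln T\rceil$. Then
\begin{equation}\label{eq:few}
\#\{j\in\{0,\dots,L\}:j\text{ is not $R$-regular}\}\le7(3dL+1)/R .
\end{equation}
Indeed, the bounds on $F$ show that any violating $y$ is less than $L$. By the Vitali covering lemma, there are disjoint violating intervals $[j-y,j+y]$ whose threefold dilations cover all irregular $j$. Their radii satisfy $R\sum y\le F(2L)-F(-L)\le3dL+1$, and each dilation contains at most $7y$ integers.

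\begin{lemma}\label{lem:regular}
For every $t>0$, $\E(G(t)-\Phi_t)_+^2=O(1)$. If $j$ is $R$-regular and $t\in[e^j,e^{j+1}]$, then
\[
\E\Phi_t\le G(t)+O_R(1),\qquad t\,\E P(\cE_t)\le\xi_R(K),
\]
where $\xi_R(K)\to0$ as $K\to\infty$, uniformly in $t$, the class and the instance.
\end{lemma}

\begin{proof}
Write $w=w_t$, $U=U_t$ and $Z=Z(w;U)$. Let $S$ be the list of core inputs up to time $t$.

\emph{Step 1: lower bound on the potential.} Fix a nonempty subclass $V$. For each sublist of $U$ and each pattern of $V$ on it, choose a representative in $V$. Give it mass proportional to the probability that $U_\theta$ is that sublist. This defines a probability distribution $\pi_V$ on $V$ that depends only on $U$. For all weights $w'$,
\begin{equation}\label{eq:rep}
Z(w';U)\ge Z(V;U)\,\E_{h\sim\pi_V}w'(h).
\end{equation}
Take $V=V_t$. For $h\in V_t$, the number of points of $S$ where $h\ne h^*$ is Poisson with mean at most one. Each such point multiplies $w(h)$ by at least $\min_n\beta_n$. By \eqref{eq:rep} and Jensen's inequality, $(\ln Z(V_t;U)-\Phi_t)_+$ has a bounded second moment. By Lemma~\ref{lem:count}(d), $G(t)-\ln Z(V_t;U)$ has an exponential upper tail. The first claim follows.

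\emph{Step 2: upper bound on the potential.} Regularity and Lemma~\ref{lem:count}(c) give, for every $A\ge1$,
\begin{equation}\label{eq:balls}
\cN_{V_{t/A}}(t)\le(e^2A)^Re^{G(t)},\qquad \cN_{V_{tA}}(t)\ge(e^2A)^{-R}e^{G(t)} .
\end{equation}
A core example of client $n$ at a point $x$ where $h\ne h^*$ multiplies $w(h)$ by a factor with mean
\[
(1-\nu_n(x))\beta_n+\nu_n(x)/\beta_n=1-(\eta_n-\nu_n(x))(1/\beta_n-\beta_n)\le1-c,
\]
for a constant $c\in(0,1)$. Put $\alpha=c(1-2\theta)/2$. Let $S'$ be an independent copy of $S$, and let $k'(h)$ count the points of $S'$ where $h\ne h^*$. Then $\E(1+c)^{k'(h)}=e^{2\alpha t\Delta(h)}$. Moving this expectation outside the suprema and refining the patterns gives
\[
\Pi\big(we^{2\alpha t\Delta}\one_V;U_\theta\big)\le\E_{S'}\,\Pi\big(w(1+c)^{k'}\one_V;U_\theta+S+S'\big).
\]
On the right, the weight is constant on each pattern. Condition on $U_\theta$ and on the merged points of $S$ and $S'$. Each merged point belongs to $S$ or $S'$ independently with probability $1/2$. Wherever a pattern disagrees with $h^*$, its weight therefore receives an independent factor with mean at most $\frac12(1-c)+\frac12(1+c)=1$. The combined list is a Poisson sample with mean length at most $2t$, so
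\[
\E Z\big(we^{2\alpha t\Delta}\one_V;U\big)\le\cN_V(2t)\le2^d\cN_V(t).
\]
Let $Z^+=Z(we^{\alpha t\Delta};U)\ge Z$. Pointwise,
\[
e^{\alpha t\Delta}\le\sum_{A=1}^\infty e^{-\alpha(A-1)}e^{2\alpha t\Delta}\one_{V_{t/A}}.
\]
Subadditivity and \eqref{eq:balls} now give
\begin{equation}\label{eq:tilt}
\E Z\le\E Z^+\le O_R(1)\,e^{G(t)} .
\end{equation}
Jensen's inequality proves the second claim.

\emph{Step 3: second moment of the error mass.} The function $w$ takes finitely many values. For each sublist and each realized pattern, choose a maximizer $h$ of $w$, with mass proportional to $w(h)$ times the probability of the sublist. The resulting distribution $\pi$ satisfies
\[
a^*_t(x)\ge\pi\{h:h(x)=h^*(x)\},\qquad Z^+\ge Z\,\E_\pi e^{\alpha t\Delta}.
\]
On $\cE_t$ we have $a_t^*<1/2$. Therefore
\[
tP(\cE_t)\le2t\,\E_\pi\Delta\le\frac2\alpha\ln\frac{Z^+}{Z}\le\frac2\alpha\Big[(\ln Z^+-G(t))_++(G(t)-\Phi_t)_+\Big].
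\]
By \eqref{eq:tilt} and Step 1, $\E(tP(\cE_t))^2=O_R(1)$, uniformly in $K$.

\emph{Step 4: the error mass is usually small.} Let $A>4$ and $V=V_{tA}$. Each $h\in V$ agrees with $h^*$ on all of $S$ with probability at least $1-1/A$. So, with probability at least $1-4/A$, the hypotheses with $w(h)=1$ have $\pi_V$-mass at least $3/4$. Also, the inputs $x$ with $\pi_V\{h:h(x)\ne h^*(x)\}>1/4$ have $P$-mass at most $4/(tA)$. On that event, \eqref{eq:rep} gives $a_t^*(x)\ge Z(V;U)/(2Z)$ at all other inputs.

Apply Markov's inequality to $Z/e^{G(t)}$ and to $e^{G(t)}/Z(V;U)$, using \eqref{eq:tilt}, \eqref{eq:balls} and Lemma~\ref{lem:count}(d). It shows that $Z(V;U)/(2Z)>1/K$ except with probability $O_{R,A}(K^{-1/2})$. Outside the two exceptional events, $tP(\cE_t)\le4/A$. By Step 3 and the Cauchy--Schwarz inequality,
\[
t\,\E P(\cE_t)\le\frac4A+O_R(1)\sqrt{\frac4A+O_{R,A}(K^{-1/2})}.
\]
Let $K\to\infty$ and then $A\to\infty$.
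\end{proof}

\textbf{Completing the Upper Bound.} Take $R>R_0\ge3d$. Consider the maximal runs $\{j,\dots,k\}\subseteq\{0,\dots,L\}$ of integers that are not $R_0$-regular. Keep the runs that contain an integer that is not $R$-regular, and associate to each the time interval $[s,t]=[e^{j-1},e^{k+1}]$. These intervals have disjoint interiors. By \eqref{eq:few}, there are $O(L/R)$ of them, and their total logarithmic length is $O(L/R_0)$.

For each run, either $j-1$ is $R_0$-regular, or $j=0$ and $\E\Phi_s=O(1)$ by \eqref{eq:drift}. Lemma~\ref{lem:regular} thus gives
\[
\E\Phi_s-\E\Phi_t\le G(s)-G(t)+O_{R_0}(1)\le F(\ln t)-F(\ln s)+O_{R_0}(1).
\]
Since $F$ is nondecreasing, these increments of $F$ sum to at most $F(L+1)-F(-1)\le dL+O(1)$.

Apply \eqref{eq:drift} and \eqref{eq:wrong} on these intervals. Every other time in $[1,T]$ lies in an $R$-regular scale, where we apply the last bound of Lemma~\ref{lem:regular}. We obtain
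\[
\sum_n\ell_n(1/K)\,\bar\cE_n\le\frac{dL}{1-2\varepsilon}+O(L/R_0)+O_{R_0}(L/R)+O(L\,\xi_R(K))+O(1).
\]
Choose $R_0$, then $R$, then $K$, so that the three middle terms total at most $\varepsilon L$ and $\ell_n(1/K)\ge(1-\varepsilon)D(\eta_n)$ for all $n$.

By \eqref{eq:undecided}, $\bar\cA_n=O_K(L)$. Choose constants $Q_n$, and then $J_n$, so that the remainders in \eqref{eq:queue} total at most $\varepsilon L+O(1)$. Eventually $J_nQ_n\le B_n$, so these choices are feasible. Therefore
\[
\limsup_{T\to\infty}\frac{\sup_\cH M_T^*(\cH)}{\ln T}\le\Big(\frac{d}{1-2\varepsilon}+\varepsilon\Big)\max_n\frac{\psi(\kappa_n)}{q_n(1-\varepsilon)D(\nu_n^\infty+\varepsilon)}+\varepsilon .
\]
We have $I_n\to D(\nu_n^\infty)$, and at least one of these limits is finite. Letting $\varepsilon\to0$ proves the upper bound in Theorem~\ref{thm:main}. \qed

\section{Lower Bounds and Consequences}

We prove the matching lower bound, compare selective waiting with FIFO, and then treat individual classes.

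\subsection{The Matching Lower Bound}\label{sec:lower}

\begin{definition}
Fix $k\ge1$. The \emph{star rank} $\rk_k(V)$ is $-1$ if $V$ is empty and at least $0$ otherwise. It is at least $j+1$ if there are inputs $x_1,\dots,x_k$ and a pattern $\sigma$ on them with the following property: $\sigma$ and each of its $k$ one-bit flips cut out a subclass of $V$ of rank at least $j$.
\end{definition}

We call these inputs a \emph{star}. The subclass for $\sigma$ is child $0$, and the subclass for the flip at $x_v$ is child $v$.

The \emph{path class} has as inputs the finite sequences of nonnegative integers. For each such sequence $z$, it contains the indicator of the prefixes of $z$. Its VC dimension is one. Its star rank is infinite for every $k$: among the extensions of $z$, the inputs $z1,\dots,zk$ form a star whose child $v$ contains all extensions of $zv$, for $v=0,\dots,k$.

The \emph{$d$-fold product} of a class acts on $d$ disjoint copies of its domain, with a separate hypothesis on each copy. Let $\cH_d$ be the $d$-fold product of the path class. It has VC dimension $d$, so the next result completes the proof of Theorem~\ref{thm:main}.

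\begin{proposition}\label{prop:lower}
Let $\cH$ be the $d$-fold product of a class whose star rank is infinite for every $k$. In the regime of Theorem~\ref{thm:main}, for every $n$,
\[
M_T^*(\cH)\ge(1-o(1))\,\frac{d\,\psi(\kappa_n)\ln T}{q_nI_n}.
\]
\end{proposition}

\begin{proof}
We drop the index $n$.

\emph{Step 1: parameters.} If $D(\nu)\ge\ln B$, let $m=1$ and $\Gamma=1$. Otherwise let
\[
m=\Big\lceil\frac{\sqrt{\ln B\ln T}}{D(\nu)}\Big\rceil,\qquad \ln\Gamma=(1+m^{-1/3})(m-1)D(\nu).
\]
In the second case $m\ge\sqrt{\ln T/\ln B}\to\infty$. Set
\[
A=m\ln B,\qquad k=\lceil\Gamma BA^2\rceil,\qquad\Lambda=kA^2 .
\]
Since $D(\nu)\ge D(\bar\nu)>0$, both cases give
\begin{equation}\label{eq:Lambda}
\ln\Lambda=(1+o(1))\,mI=o(\ln T).
\end{equation}

\emph{Step 2: a random instance.} First restrict one factor of the product to a child of some star. The ranks remain as large as we need, and this provides a dummy input with a known label. All other clients see only this input.

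In each of the $d$ copies, descend independently through $\lceil\ln T\rceil$ nested stars of size $k$. At each star, choose child $0$ with probability $\pi_0=\Gamma/k=o(1)$, and otherwise choose uniformly among the other children. Take the target from the final subclass. The inputs met along the way are distinct, because each child is constant on the inputs of its star.

Draw $u$ uniformly from $[0,1)$. Give each input of the $j$th star, $j\ge1$, the probability $p_j/r$, where $p_j=\Lambda^{-j-u}$. These probabilities total $O(k/\Lambda)=o(1)$, and the dummy input gets the rest. Flip labels with probability $\nu$. An input of level $j$ thus receives examples at rate $p_j$ and requests at rate $p_j/q$.

\emph{Step 3: errors at one level.} Condition on $u$ and on the download schedule. Fix a copy and a level with $p=p_j\ge A/T$, and let $x_1,\dots,x_k$ be its star. Condition on the choices at earlier levels and in other copies. Condition also on the event that no input from a deeper level of this copy arrives, in either stream, before time $A/p$. This event has probability $1-O(kA/\Lambda)=1-o(1)$, whatever the choices are.

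The law of the history up to time $A/p$ now depends only on the child $v\in\{0,\dots,k\}$ chosen at this level. Write $\E_v$ for the corresponding expectation. The laws for $v$ and for $0$ differ only in the labels at $x_v$.

For $v\ge1$, let $\tau_v$ be the first download that contains $m$ examples at $x_v$, or $A/p$ if that is earlier. Let $\mathsf N_v$ be the number of requests at $x_v$ before $\tau_v$. Among them, let $\mathsf F_v$ be the number answered with $1-\sigma_v$ before $\tau_v$, and let $\mathsf W_v$ be the number still waiting just before $\tau_v$. Child $0$ causes at least $\sum_v\mathsf F_v$ errors. Child $v$ causes at least $\mathsf N_v-\mathsf F_v-\mathsf W_v$ errors. Under every child, $\mathsf N_v$ has mean
\[
f(p)=\frac pq\int_0^{A/p}\Pr\{\mathrm{Poisson}(p\,s(t))<m\}\,dt .
\]

A download at time $t'$, following one at time $t''$, can trigger $\tau_v$ only if an example at $x_v$ arrives in $(t'',t']$. This has probability at most $p(t'-t'')$ and is independent of the queue contents just before $t'$. Summing over inputs and downloads, and adding the queue at time $A/p$, we get
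\begin{equation}\label{eq:wait}
\E_0\sum_v\mathsf W_v\le B(A+1).
\end{equation}
With continuous access, the same bound follows from the compensation formula for Poisson arrivals.

Regard the successive labels at $x_v$ as drawn in advance. The variables $\mathsf F_v$ and $\mathsf W_v$ depend on them only through the first $m-1$. Let $\mathcal G_v$ be the event that the likelihood ratio of these $m-1$ labels, child $v$ against child $0$, is at most $\Gamma$. If $m=1$, this event is certain. Otherwise, under child $v$, the log-likelihood increments are i.i.d.\ with mean $D(\nu)$ and absolute value $D(\nu)/(1-2\nu)$. Chebyshev's inequality then gives $\mathcal G_v$ probability $1-O(m^{-1/3})$. Since $\mathsf N_v$ is independent of the labels, a change of measure gives
\[
\E_v\big[(\mathsf N_v-\mathsf F_v-\mathsf W_v)\one_{\mathcal G_v}\big]\ge(1-o(1))f(p)-\Gamma\,\E_0[\mathsf F_v+\mathsf W_v].
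\]
Now average over the child. Because $\pi_0=\Gamma/k$, the errors under child $0$ compensate for the terms in $\mathsf F_v$. By \eqref{eq:wait}, the expected number of errors at this level is at least
\begin{equation}\label{eq:level}
(1-o(1))f(p)-\frac{\Gamma B(A+1)}k\ge(1-o(1))f(p)-\frac2A .
\end{equation}
The $o(1)$ is uniform in the level and the schedule. Removing the conditioning on deeper arrivals changes only this $o(1)$.

\emph{Step 4: summing over levels.} Averaging over $u$ gives
\[
\E_u\sum_{j:\,p_j\ge A/T}f(p_j)=\frac1{\ln\Lambda}\int_{A/T}^{1/\Lambda}f(p)\frac{dp}p .
\]
Let $z(t)=\ln(t/s(t))\in[0,\infty]$, and let $Y_m$ be a sum of $m$ independent standard exponentials. Define the nondecreasing function
\[
g(z)=\int_0^A\Pr\{\mathrm{Poisson}(ye^{-z})<m\}\,dy=\E\min\{A,e^zY_m\}.
\]
Exchange the integrals over $p$ and $t$, keep only $t\in[A\Lambda,T/A^2]$, and substitute $y=pt$. The range of $y$ contains $[1/A,A]$, so
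\begin{equation}\label{eq:sum}
\E_u\sum_{j:\,p_j\ge A/T}f(p_j)\ge\frac1{q\ln\Lambda}\int_{A\Lambda}^{T/A^2}\Big(g(z(t))-\frac1A\Big)\frac{dt}t .
\end{equation}
From $\min\{A,x\}\ge x-x^2/(4A)$ and $\E Y_m^2\le2m^2$, we get $g(z)\ge m\big(e^z-e^{2z}/(2\ln B)\big)$ for finite $z$.

In logarithmic time, the range in \eqref{eq:sum} has length $(1-o(1))\ln T$. For finite $\kappa$, the downloads cut it into at most $2+\kappa\ln T$ pieces. On each piece, $z$ is at least the distance from the left end. The map $y\mapsto\int_0^yg$ is convex and vanishes at $0$, so the resulting bound is smallest for the largest number of pieces, all of equal length. The integral in \eqref{eq:sum} is thus at least
\[
(1-o(1))\,m\,\kappa\ln T\int_0^{1/\kappa}e^z\,dz=(1-o(1))\,m\,\psi(\kappa)\ln T .
\]
For $\kappa=\infty$, the same bound follows from $g\ge g(0)$.

At most $\ln T/\ln\Lambda$ levels are used, so the terms $2/A$ in \eqref{eq:level} are negligible. Summing over the $d$ copies and applying \eqref{eq:Lambda} proves the claim.
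\end{proof}

The lower bound also applies to linear classifiers. Every finite class of VC dimension one is realized by homogeneous halfspaces in $\mathbb R^3$ \cite{amy}. Taking direct sums, the instances above are realized by homogeneous halfspaces with rational coefficients in $\mathbb R^{3d}$. That class has VC dimension $3d$, so our two bounds determine its minimax error within a factor $3+o(1)$.

\subsection{Comparison with FIFO Service}

\begin{theorem}\label{thm:fifo}
Suppose that client $n$ answers its requests in order of arrival. For all $T$, $B_n$ and $\kappa_n$, the supremum of $M_T$ over noiseless instances of $\cH_d$ is at least
\[
\frac d{2q_n}\ln\Big(1+\frac{r_nT}{q_nB_n+2d}\Big).
\]
If instead it answers in any order, but always within time $\tau_{\max}$, the same holds with $r_n\tau_{\max}$ in place of $q_nB_n$.
\end{theorem}

\begin{proof}
Give the other clients only the empty sequence in one copy, whose label is always $1$. First consider $d$ copies of $[0,1]$ with independent uniform thresholds, and let client $n$ draw its inputs uniformly. Suppose that $s$ examples lie in the copy of a request. With probability $2/(s+2)$, none of them lies between the request and the threshold. Both are then independent and uniform in the same gap, and the Bayes error averages $1/4$. So the error probability is at least $1/(2(s+2))$.

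Under FIFO, a request that arrives at time $t$ is answered by the time $B_n$ more requests have arrived. This deadline depends only on the arrival times of requests. Give the policy all examples up to the deadline. Then $\E s=(r_nt+q_nB_n)/d$, and Jensen's inequality bounds the error probability below by $d/(2(r_nt+q_nB_n+2d))$. Integrating against $\lambda_n\,dt$ gives the first bound. The deadline $t+\tau_{\max}$ gives the second.

Finally, the path class restricted to a chain of $b$ inputs contains all thresholds on that chain. Round $[0,1]$ to $b$ cells. The labels are unaffected unless an input falls in a cell that contains a threshold. Letting $b\to\infty$ transfers both bounds to $\cH_d$.
\end{proof}

\begin{corollary}\label{cor:sep}
Let all $\nu_n=0$, fix $0<\gamma<1$, and fix the other parameters as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] With all $B_n=\lceil T^\gamma\rceil$, every class of VC dimension at most $d$ has $M_T^*=O(1)$. On $\cH_d$, every FIFO policy has worst-case error $\Omega(\ln T)$.
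\item[(b)] There is a constant $B$ such that, for all large $T$, $M_T^*(\cH_d)$ with buffers $B$ is below the worst-case error of every FIFO policy with buffers $\lceil T^\gamma\rceil$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:low} and Theorem~\ref{thm:fifo}. If (b) failed, then for every $B$ we would have $M_T^*\ge c\ln T$ for arbitrarily large $T$, with $c>0$ independent of $B$. Choosing such a $T\ge e^B$ for each $B$ contradicts Theorem~\ref{thm:main}.
\end{proof}

\subsection{A Dichotomy for Individual Classes}

\begin{theorem}\label{thm:dich}
Let $N=1$ and $\nu=0$, and fix a class $\cH$ satisfying Assumption~\ref{asm}. In the regime of Theorem~\ref{thm:main}, with constants that may depend on $\cH$:
\begin{itemize}
\item[(a)] If $\rk_k(\cH)=\infty$ for every $k$, then $M_T^*(\cH)=\Theta(\ln T/\ln B)$.
\item[(b)] Otherwise $M_T^*(\cH)=O(1+\ln T\,\ln^2B/B)$.
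\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and from Proposition~\ref{prop:lower} with one copy.

For (b), let $\rk_k(\cH)=R<\infty$. Take $\theta=1/4$, and assume without loss of generality that $\kappa$ is finite. The server keeps the class $V$ of hypotheses consistent with the core examples. If restricting $V$ to $h(x)=y$ lowers its rank, the partial classifier answers $1-y$, choosing arbitrarily if both labels do. Otherwise $x$ is undecided. Each core example in the error region lowers the rank. Core examples arrive at rate $1/2$, so $\bar\cE\le2R$.

The rank is constant on each of at most $R+1$ phases. Fix a phase that starts with a class $V_0$ of rank $j$, and consider the next $i$ core inputs. Call one of them \emph{pivotal} if two labelings of these $i$ inputs both leave a subclass of $V_0$ of rank $j$: the true labeling, and the true labeling flipped at that input. Rank is monotone under inclusion, so $k$ pivotal inputs would form a star showing $\rk_k(V_0)\ge j+1$. There are therefore fewer than $k$.

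If the $i$th input is undecided and still belongs to the phase, it is pivotal. By exchangeability, this has probability at most $k/i$. Summing over $i$ and the phases, and averaging over the Poisson number of core examples, gives $\bar\cA=O(k(R+1)\ln T)$. Now apply Proposition~\ref{prop:queue} with $J=\lceil\kappa\ln B\rceil$ and $Q=\lfloor B/J\rfloor$.
\end{proof}

\textbf{Insights on Resource Allocation.} In the worst case described by \eqref{eq:main}, the client with the smallest value of $q_nI_n/\psi(\kappa_n)$ determines the total error. Training helps linearly. Buffer space helps logarithmically until $\ln B_n$ reaches $D(\nu_n)$, the information in one label. Freshness is cheap: with $\kappa_n=5$, the AoM grows linearly in time, yet $\psi(5)<1.11$.

The gain from waiting has a cost for individual requests. Only $O(B_n\ln T)$ requests of client $n$ wait at all, but one that arrives at time $t$ may wait until time $\rho_n^{J_n}t$. The second part of Theorem~\ref{thm:fifo} shows that, on $\cH_d$, no deadline of the form $T^\gamma$ with $\gamma<1$ allows $o(\ln T)$ errors.

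\section{Conclusion}

We determined the asymptotic minimax number of wrong answers given during training, as a function of the training rates, download budgets, buffer sizes and noise levels. The result concerns binary VC classes with a common target, stationary Poisson arrivals and data-independent download times. When the noise is small, choosing which requests wait gives an unbounded improvement over FIFO on the worst class.

The lower bounds apply to any protocol in this model, including one that exchanges only gradients. The matching algorithm pools training examples at the server, and we do not bound its running time or the size of a download. Attaining \eqref{eq:main} efficiently, or with training data kept local, remains open. So does the exact value of choosing download times from the data.

\end{document}
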